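\documentclass[fleqn]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ch}{\widehat{\C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\interior}{int}

\title{Walsh's lemniscatic map and Faber--Walsh polynomials
for sets with infinitely many components}
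\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walsh's theorem maps the exterior of finitely many disjoint continua
conformally onto a lemniscatic domain, which has one center in each
complementary component. We extend the theorem to every compact set of
positive capacity with connected complement, and we settle the question of
uniqueness. Among the lemniscatic maps of such a set exactly one maximizes
the area of the lemniscate, and the lemniscatic map is unique if and only if
this area is zero. Otherwise the first Laurent coefficients of the
lemniscatic maps fill a disk. Uniqueness holds for all real compact sets of
positive capacity, and it fails for a set consisting of a disk and countably
many segments. For regular sets we construct Faber--Walsh polynomials that
retain the two-sided bounds, the series expansions and the asymptotic
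optimality known for finitely many components.
\end{abstract}

\section{Introduction}

Let $E\subset\C$ be compact with connected complement. If $E$ is a continuum,
the Riemann map sends its exterior onto the exterior of a disk, and the Faber
polynomials are obtained by transplanting monomials with this map. In 1956,
Walsh~\cite{Walsh1956} found the corresponding model for a union of $N$
disjoint continua. Its exterior has a unique normalized conformal map onto a
\emph{lemniscatic domain} $\{\prod_{j=1}^N\abs{w-a_j}^{m_j}>\mu\}$, so that
each component of $E$ is replaced by a single point charge. Other proofs are
due to Grunsky~\cite{Grunsky1957}, Jenkins~\cite{Jenkins1958} and
Landau~\cite{Landau1961}. Two years later Walsh built on this map the
polynomials now called \emph{Faber--Walsh polynomials}~\cite{Walsh1958}.

S\`ete and Liesen~\cite{SeteLiesenFW} showed that these polynomials are
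asymptotically optimal, and computed them for pairs of intervals and for some
non-real sets. Explicit formulas and numerical methods for the map are now
available for many sets~\cite{NLS2016,SchSete2022,SchSete2024,SchSete2026,
SeteLiesenMaps}, and the polynomials have been applied to conductivity
problems~\cite{ChoiLim2026}. All of this work assumes finitely many
components. It thus excludes Cantor sets and spectra with infinitely many
gaps, and it leaves open what happens to the maps as $N\to\infty$.

Infinite connectivity is a classical difficulty in the theory of canonical
domains. For circle domains, He and Schramm~\cite{HeSchramm1993} proved
existence and uniqueness in the countably connected case, and existence in
general was announced only in 2026~\cite{OpenAI2026}. For lemniscatic
domains, the closest earlier work is that of Williams~\cite{Williams1971}. He
mapped infinitely connected regions on which the Dirichlet problem is
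solvable onto regions bounded by level sets of logarithmic potentials, and
studied the measures that occur. We have had access only to the abstract of
his paper, and for regular sets our existence statement may overlap with his
results. We know of no earlier treatment of irregular sets, or of uniqueness
in infinite connectivity.

We solve both the existence and the uniqueness problem for every compact set
of positive capacity with connected complement
(Theorem~\ref{thm:main}). A lemniscatic map with at most one center in each
component always exists. Walsh's uniqueness statement can fail, even for a
countably connected regular domain, in contrast to the theorem of He and
Schramm. There is nevertheless always a canonical map, namely the unique one
whose lemniscate has the largest area, and this area measures exactly how far
uniqueness fails. It vanishes for real sets. Consequently, if finite unions
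of intervals decrease to a set of positive capacity, their Walsh maps
converge.

The main step is to show that being lemniscatic is a \emph{linear} boundary
condition along the Green lines, and that for the extremal functions of an
associated Dirichlet principle this condition passes to the harmonic
conjugate. Attaching a disk to each component is the idea of the
uniformization proof of Walsh's theorem~\cite{Jenkins1958}. Here the disks
are attached only in a measure-theoretic sense. Once this is done, we can
follow the pattern of the classical theory of slit maps and of the span, due
to Hilbert, Courant, Gr\"otzsch, Grunsky, Schiffer, Ahlfors and Beurling;
see~\cite{AhlforsBeurling1950,Courant1950,Schiffer1943}. Walsh's theorem is
not used, and is recovered as a special case.

In Section~\ref{sect:lem} we define lemniscatic domains of arbitrary
connectivity and state the main theorem, which is proved in
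Section~\ref{sect:proof}. In Section~\ref{sect:FW} we construct Faber--Walsh
polynomials for regular sets. Section~\ref{sect:examples} treats real sets
and gives the example of non-uniqueness.


\section{Lemniscatic domains}\label{sect:lem}

Throughout, $E\subset\C$ is compact with logarithmic capacity $\mu>0$, and
$\cK:=\Ch\setminus E$ is connected. We write $\omega_E$ for the equilibrium
measure and
\[
g(z)=g_\cK(z)=\int\log\abs{z-\zeta}\,d\omega_E(\zeta)-\log\mu,
\quad z\in\C,
\]
for the Green's function with pole at infinity. It vanishes on $E$ except at
the irregular boundary points, which form a polar set, and $E$ is
\emph{regular} if there are no such points; see~\cite{Ransford1995}. Let
$\Sigma(\cK)$ be the set of injective conformal maps $f:\cK\to\Ch$ with
\[
f(z)=z+\frac{c(f)}{z}+\cO(z^{-2})\quad\text{near infinity}.
\]
Such a map preserves the Green's function and the capacity. It induces a
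homeomorphism $C\mapsto f[C]$ between the compact metrizable spaces of
components of $E$ and of $L:=\Ch\setminus f(\cK)$. A path tending to $C$ is
mapped to a path tending to $f[C]$.

\begin{theorem}[\cite{Walsh1956}]\label{thm:walsh}
If $E$ has $N<\infty$ components, none a single point, then exactly one
$\Phi\in\Sigma(\cK)$ has an image of the form
$\{w\in\Ch:\prod_{j=1}^N\abs{w-a_j}^{m_j}>\mu\}$ with $m_j>0$ and
$\sum_j m_j=1$.
\end{theorem}

Each complementary component of this domain contains exactly one center
$a_j$. We take this property as the definition in general.

\begin{definition}
Let $L\subset\C$ be compact with capacity $\mu>0$ and connected complement
$\cL=\Ch\setminus L$. We call $\cL$ a \emph{lemniscatic domain} if there is a
probability measure $\nu$ on $L$ with the following properties.
\begin{enumerate}
\item[(L1)] In $\cL$ we have $g_\cL=\log\abs{U}-\log\mu$, where
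$\abs{U(w)}:=\exp\int\log\abs{w-a}\,d\nu(a)$.
\item[(L2)] $\nu$ is carried by a Borel set that contains at most one point
of each component of $L$.
\end{enumerate}
A map $f\in\Sigma(\cK)$ onto a lemniscatic domain is a \emph{lemniscatic map}
of $E$.
\end{definition}

Condition (L1) alone holds for every domain, with $\nu=\omega_L$. Together
with (L2) it forces the following structure.

\begin{lemma}\label{lem:structure}
Let $\cL$ be lemniscatic, and let $L_j$, $j\in J$, be the components of $L$
with $m_j:=\omega_L(L_j)>0$. Then each $L_j$ contains a component $D_j$ of
the interior of $L$ and a point $a_j\in D_j$ such that
\begin{equation}\label{eqn:structure}
\nu=\sum_{j\in J}m_j\delta_{a_j}+\omega_L|_{L\setminus\bigcup_j L_j}
\quad\text{and}\quad \omega_L|_{L_j}=m_j\omega_j,
\end{equation}
where $\omega_j$ is the harmonic measure of $D_j$ at $a_j$. In particular,
$\nu$ is determined by $\cL$. The \emph{lemniscate} $\{\abs U=\mu\}$ is the
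set $L\setminus\bigcup_j D_j$ with the irregular boundary points removed.
\end{lemma}

\begin{proof}
The interior of $L$ has countably many components, all simply connected. By
(L2), the restriction of $\nu$ to the interior is a sum
$\sum m_j\delta_{a_j}$ with $m_j>0$, where the $a_j$ lie in distinct
components $L_j$ of $L$. Let $D_j$ be the component of the interior
containing $a_j$, and put $\widehat\nu:=\nu|_{\partial L}+\sum m_j\omega_j$.
Harmonic polynomials have the same integrals with respect to $\widehat\nu$
and $\nu$. By expanding (L1) at infinity, they also have the same integrals
with respect to $\nu$ and $\omega_L$. Since $\cL$ is connected, they are
dense in $C(\partial L)$ by the Walsh--Lebesgue
theorem~\cite[Section~6.3]{Ransford1995}. Hence $\widehat\nu=\omega_L$.

It follows that $\nu|_{\partial L}$ has no atoms, so by (L2) it gives mass
zero to every component. This proves~\eqref{eqn:structure}, and $a_j$ is
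determined as the barycenter of $\omega_L|_{L_j}$. Taking potentials
in~\eqref{eqn:structure} gives
$\log(\abs U/\mu)=g_\cL-\sum_j m_j g_{D_j}(\cdot,a_j)$ in $\C$, where the
Green's function of $D_j$ is extended by zero. This yields the last
assertion.
\end{proof}

Thus a regular, countably connected lemniscatic domain has the form
$\{\prod_j\abs{w-a_j}^{m_j}>\mu\}$. For a lemniscatic map $f$ we denote by
$A(f)$ the area (planar Lebesgue measure) of its lemniscate. Our main result
is the following.

\begin{theorem}\label{thm:main}
Let $E\subset\C$ be a compact set of positive capacity with connected
complement $\cK$.
\begin{enumerate}
\item The set $E$ has a lemniscatic map. Among all its lemniscatic maps
exactly one maximizes $A$. We call it the \emph{canonical map} $\Phi$, and put
$r:=A(\Phi)/\pi$.
\item There is an analytic function $T(z)=r/z+\cO(z^{-2})$ in $\cK$ such that
$\Phi+\lambda T$ is a lemniscatic map whenever $\abs\lambda\le1$, with
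$A(\Phi+\lambda T)=\pi r(1-\abs\lambda^2)$. Every lemniscatic map $f$
satisfies
\begin{equation}\label{eqn:disk}
\abs{c(f)-c(\Phi)}^2\le r\big(r-A(f)/\pi\big).
\end{equation}
Hence the numbers $c(f)$ fill the closed disk of radius $r$ about $c(\Phi)$.
\item The lemniscatic map of $E$ is unique if and only if $r=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:unique}
Let $\nu$ be the measure belonging to the canonical map. If its support has
area zero and connected complement, then the lemniscatic map of $E$ is
unique.
\end{corollary}

\begin{proof}
The function $\log\abs U$ is harmonic and non-constant in the complement of
the support, which is a domain. Hence its level sets have area zero.
\end{proof}

For finitely many components the support is finite, and we recover
Theorem~\ref{thm:walsh}.


\section{On the construction of lemniscatic maps}\label{sect:proof}

We first describe boundary values along Green lines, and use them to
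characterize lemniscatic maps by linear conditions. We then solve the linear
problem and derive Theorem~\ref{thm:main}.

\subsection{Green lines}

Let $\T=\R/2\pi\mathbb Z$. Near infinity $g=\re G$, where
$G(z)=\log(z/\mu)+\cO(1/z)$. We fix $t_0$ so large that $G=t+i\theta$,
$\theta\in\T$, is a conformal coordinate in a neighborhood of
$\{t_0\le g<\infty\}$. The \emph{Green line} with direction $\theta$ is the
gradient line of $g$ that starts at infinity with this value of $\theta$ and
is continued until it meets a critical point or tends to $E$. We parametrize
it by $t=g$ as $z(t,\theta)$, $d(\theta)<t<\infty$. Then
$t+i\theta\mapsto z(t,\theta)$ is an injective conformal map on the connected
open set $\{t>d(\theta)\}$. By a theorem of Brelot and
Choquet~\cite{BrelotChoquet1951}, which holds in every domain with a Green's
function, $d(\theta)=0$ for almost every $\theta$; see
also~\cite{ArsoveJohnson1970}.

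Let $u\in W^{1,2}_{\rm loc}(\cK\setminus\{\infty\})$ have finite Dirichlet
integral on the bounded subsets of $\cK$. We take a representative that is
absolutely continuous on almost every Green line. By the Cauchy--Schwarz
inequality, $u^*(\theta):=\lim_{t\to0}u(z(t,\theta))$ exists almost
everywhere, and
\begin{equation}\label{eqn:trace}
\int_\T\abs{u^*(\theta)-u(z(s,\theta))}^2\,d\theta
\le s\int_{\cK\cap\{g<s\}}\abs{\nabla u}^2 .
\end{equation}
Integrals without a differential are taken with respect to area. In
particular, for $\theta$ in a Borel set $\Theta$ of full measure the Green
line ends at a point $z^*(\theta)\in E$.

\begin{lemma}\label{lem:green}
The Green lines cover $\cK$ up to a set of area zero. For $f\in\Sigma(\cK)$,
the image of $d\theta/2\pi$ under $f^*$ is the equilibrium measure of
$\Ch\setminus f(\cK)$.
\end{lemma}

\begin{proof}
These facts are classical, and we include the short argument. We have
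\begin{equation}\label{eqn:energy}
\int_{\cK\cap\{g<s\}}\abs{\nabla g}^2\le2\pi s,
\end{equation}
because equality holds for smoothly bounded domains, and Fatou's lemma applies
to an exhaustion of $\cK$. The Green lines alone contribute $2\pi s$, and
$\nabla g\ne0$ almost everywhere. This proves the first claim. Since
$\nabla g=0$ almost everywhere on $E$, every $\chi\in C_c^\infty(\C)$
satisfies
\[
2\pi\int\chi\,d\omega_E=-\int_\cK\nabla\chi\cdot\nabla g
=-\int_\T\int_0^\infty\partial_t\chi\,dt\,d\theta
=\int_\T\chi(z^*)\,d\theta .
\]
This is the second claim for the identity map. The general case follows,
since $f$ maps Green lines to Green lines with the same parameters.
\end{proof}

Let $x(\theta)$ be the component of $E$ containing $z^*(\theta)$. We call the
sets $x^{-1}(C)\subset\Theta$ \emph{fibers}, and denote by $\cC$ the
$\sigma$-algebra on $\T$ generated by the Borel map $x$ and the null sets.
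Since analytic sets are measurable, a Borel function is $\cC$-measurable if
and only if it is constant on each fiber after the removal of one null set
from $\T$.

\begin{lemma}\label{lem:noncrossing}
Let $I\subset\T$ be an open arc whose two distinct endpoints lie in the fiber
of a component $C$. Then $(I\cap\Theta)\setminus x^{-1}(C)$ is a union of
fibers.
\end{lemma}

\begin{proof}
The Green lines belonging to the endpoints, joined at infinity, form a
crosscut of the simply connected domain $\Ch\setminus C$. It divides this
domain into two parts. One contains the Green lines with direction in $I$,
and the other those with direction outside $\overline I$. A component
$C'\ne C$ lies in one of the two parts, and so does every Green line ending
on $C'$.
\end{proof}

Let $E_j$, $j\in J\subset\{1,2,\dots\}$, be the components with
$m_j:=\omega_E(E_j)>0$. The set $J$ may be empty. Let $\Theta_j$ be the fiber
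of $E_j$, which has measure $2\pi m_j$, and let
$\Theta_0:=\Theta\setminus\bigcup_{j\in J}\Theta_j$. The map
\[
\tau_j:\T\to\T,\quad
\tau_j(\theta):=\frac1{m_j}\int_0^\theta\mathbf 1_{\Theta_j}(s)\,ds,
\]
is Lipschitz and monotone of degree one. It is an isomorphism of the measure
spaces $(\Theta_j,d\theta/m_j)$ and $(\T,d\tau)$.

\subsection{A linear characterization}

Let $X$ be the disjoint union of $\cK$ and of copies $\D_j$, $j\in J$, of the
unit disk $\D$. For large $R$ let $X_R$ be $X$ with the subset
$\{\abs z\ge R\}$ of $\cK$ removed. For a function $u$ on $X$ we write $u_j$
both for its restriction to $\D_j$ and for its trace on $\partial\D_j$.

\begin{definition}
A function $u\in W^{1,2}_{\rm loc}(X\setminus\{\infty\})$ with finite
Dirichlet integral on $X_R$ is \emph{matched} if
\begin{enumerate}
\item[(M1)] $u^*(\theta)=u_j(e^{i\tau_j(\theta)})$ almost everywhere on
$\Theta_j$, for each $j\in J$, and
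\item[(M2)] $u^*\mathbf 1_{\Theta_0}$ is $\cC$-measurable.
\end{enumerate}
\end{definition}

The matched functions form a vector space. If $u$ is matched and $F:\C\to\R$
is smooth with bounded gradient, then $F\circ u$ is matched.

\begin{proposition}\label{prop:linear}
A map $f\in\Sigma(\cK)$ is lemniscatic if and only if it extends to a matched
function that is analytic on each $\D_j$. The extension is then unique and
injective on $X$, and $\Ch\setminus f(X)$ has area $A(f)$.
\end{proposition}

\begin{proof}
Let $L=\Ch\setminus f(\cK)$ and $L_j=f[E_j]$. We have
$f^*(\theta)\in f[x(\theta)]$. By Lemma~\ref{lem:green}, the $L_j$ are the
components of $L$ of positive equilibrium measure, and $\omega_L(L_j)=m_j$.

Suppose that $f$ has a matched analytic extension. Each $f_j$ lies in the
Hardy space $H^2$ and has boundary values in $L_j$, so it is bounded. With
$a_j:=f_j(0)$, every polynomial $q$ therefore satisfies
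\begin{equation}\label{eqn:mean}
q(a_j)=\frac1{2\pi m_j}\int_{\Theta_j}q(f^*)\,d\theta .
\end{equation}
Since $L_j$ is polynomially convex, $a_j\in L_j$. Define $a(\theta):=a_j$ on
$\Theta_j$ and $a(\theta):=f^*(\theta)$ on $\Theta_0$, and let $\nu$ be the
image of $d\theta/2\pi$ under $a$. By~\eqref{eqn:mean} and
Lemma~\ref{lem:green}, the measures $\nu$ and $\omega_L$ have the same
moments. Their potentials thus agree near infinity, and hence in $f(\cK)$.
This is (L1). By (M2) we have $a=\beta\circ x$ almost everywhere for a Borel
function $\beta$. Then $\nu$ is carried by the Borel set of those $w\in L$
that equal $\beta(C)$ for the component $C$ with $w\in f[C]$. This is (L2).

Conversely, let $f$ be lemniscatic. By~\eqref{eqn:structure}, for almost
every $\theta\in\Theta_0$ the point $f^*(\theta)$ lies in the set from (L2).
It is then determined by $x(\theta)$, which gives (M2). Fix $j$, and let
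$\varphi:\D\to D_j$ be a Riemann map with $\varphi(0)=a_j$.
By~\eqref{eqn:structure}, the function $f^*$ on $\Theta_j$ and the radial
limit function of $\varphi$ have the same distribution $\omega_j$. Hence
there is a random pair $(\theta,\sigma)\in\Theta_j\times\T$ with uniform
marginals such that $f^*(\theta)=\varphi(e^{i\sigma})$ almost surely.

Take three independent copies $(\theta_k,\sigma_k)$. Since $\omega_j$ has no
atoms, the three points $f^*(\theta_k)$ are almost surely distinct. The image
under $\varphi$ of the radius with direction $\sigma_k$, the point
$f^*(\theta_k)$, and the image under $f$ of the Green line with direction
$\theta_k$ form a Jordan arc from $a_j$ to infinity. The three arcs meet only
at their endpoints. Therefore $(\theta_1,\theta_2,\theta_3)$ and
$(\sigma_1,\sigma_2,\sigma_3)$ have the same cyclic order. Computing the
probability of positive order, given the first two pairs, we find
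\[
\tau_j(\theta_2)-\tau_j(\theta_1)=\sigma_2-\sigma_1\pmod{2\pi}
\quad\text{almost surely}.
\]
By independence, $\sigma-\tau_j(\theta)$ is almost surely a constant $\gamma$.
Thus $f_j(\zeta):=\varphi(e^{i\gamma}\zeta)$ satisfies (M1).

The resulting extension maps $X$ bijectively onto $f(\cK)\cup\bigcup_j D_j$,
so its Dirichlet integral on $X_R$ is finite. By Lemma~\ref{lem:structure} it
omits a set of area $A(f)$. It is unique, because (M1) determines the
boundary values of each $f_j$.
\end{proof}

\subsection{The Dirichlet principle}

Let $\cH$ be the space of real matched functions that also belong to
$W^{1,2}$ in a chart at infinity, taken modulo constants, with the inner
product $\int_X\nabla u\cdot\nabla v$. This is a Hilbert space. Indeed, (M1)
shows that the inner product is definite. After constants are subtracted, a
Cauchy sequence converges in $W^{1,2}_{\rm loc}(\cK)$ by Poincar\'e's
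inequality. Its boundary functions converge in $L^2(\T)$
by~\eqref{eqn:trace}, averaged over $t_0<s<t_0+1$. By (M1) the sequence then
converges in each $W^{1,2}(\D_j)$, and both matching conditions pass to the
limit.

Let $\eta$ be smooth, equal to $1$ near infinity, and equal to $0$ near $E$
and on the disks. For $\alpha\in\R$ put $y_\alpha:=\eta\re(e^{-i\alpha}z)$.
Then $\Delta y_\alpha$ has compact support in $\cK\setminus\{\infty\}$ and
integral zero. Hence there is a unique $v_\alpha\in\cH$ with
$\int_X\nabla v_\alpha\cdot\nabla u=\int_\cK u\,\Delta y_\alpha$ for all
$u\in\cH$. The matched function $p_\alpha:=y_\alpha+v_\alpha$ satisfies
\begin{equation}\label{eqn:orth}
\int_X\nabla p_\alpha\cdot\nabla u=0
\quad\text{for all matched $u$ that vanish near infinity}.
\end{equation}
Thus $p_\alpha$ is harmonic in $X\setminus\{\infty\}$. The function
$v_\alpha$ is harmonic at infinity, and we normalize it to vanish there. By
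linearity,
\begin{equation}\label{eqn:lin}
p_\alpha=p_0\cos\alpha+p_{\pi/2}\sin\alpha .
\end{equation}
A cut-off near $\abs z=R$ and Green's formula turn~\eqref{eqn:orth} into
\begin{equation}\label{eqn:green}
\int_{X_R}\nabla p_\alpha\cdot\nabla u
=\int_{\abs z=R}u\,\partial_n p_\alpha\,\abs{dz}
\end{equation}
for every matched $u$ that is smooth near this circle. Here $\partial_n$ is
the outward normal derivative.

The next proposition is the key step.

\begin{proposition}\label{prop:conjugate}
The function $p=p_\alpha$ has a single-valued harmonic conjugate $\tilde p$
on $X\setminus\{\infty\}$ that is matched.
\end{proposition}

\begin{proof}
\emph{Step 1: Periods.} A smooth closed $1$-form with compact support in
$\cK\setminus\{\infty\}$ equals $d\chi$ for some $\chi\in C^\infty(\C)$ that is
locally constant near $E$ and vanishes near infinity. By de Rham's theorem, a
locally integrable $1$-form $\beta$ on $\cK\setminus\{\infty\}$ is exact if
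$\int d\chi\wedge\beta=0$ for all such $\chi$. Each such $\chi$ is constant on
every component of $E$, so it becomes matched when extended by constants to
the disks. By~\eqref{eqn:orth} the form ${*dp}$ is exact. We choose a
conjugate $\tilde p$ on $\cK\setminus\{\infty\}$ and, for the moment
arbitrarily, on each $\D_j$.

\emph{Step 2: Test functions.} Let $\psi\in L^\infty(\T)$ be real with
integral zero over every set in $\cC$, and let $\Psi$ be a primitive of
$\psi$ on $\T$. By Lemma~\ref{lem:green} the form
$\beta=\psi(\theta)\,d\theta$ is defined almost everywhere in $\cK$, and
$\abs\beta\le\norm\psi_\infty\abs{\nabla g}$. For $\chi$ as in Step~1,
\[
\int d\chi\wedge\beta
=\int_\T\psi\int_0^\infty\partial_t\chi\,dt\,d\theta
=-\int_\T\psi\,\chi^*\,d\theta=0,
\]
since $\chi^*$ is $\cC$-measurable. Hence $\beta$ has a locally Lipschitz
primitive on $\cK\setminus\{\infty\}$. On the connected open set covered by
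the Green lines we may take it to be $\Psi(\theta)$. Let $\kappa$ be smooth,
with $\kappa(t)=1$ for $t\le t_0$ and $\kappa(t)=0$ for $t\ge t_0+1$. Then
\[
u:=\kappa(t)\Psi(\theta)
\]
defines a locally Lipschitz function on $\cK$ that vanishes near infinity. It
has finite Dirichlet integral by~\eqref{eqn:energy}, and $u^*=\Psi$. We use
the Cauchy--Riemann equations, and integrate by parts in $\theta$ where
$\kappa'\neq0$, to obtain
\begin{equation}\label{eqn:outer}
\begin{split}
\int_\cK\nabla p\cdot\nabla u
&=\int_\T\int_0^\infty\big(\kappa'\Psi\,\partial_\theta\tilde p
-\kappa\psi\,\partial_t\tilde p\big)\,dt\,d\theta\\
&=-\int_\T\psi\int_0^\infty\partial_t(\kappa\tilde p)\,dt\,d\theta
=\int_\T\psi\,\tilde p^*\,d\theta .
\end{split}
\end{equation}
Moreover, $\Psi$ is constant on every fiber on which $\psi$ vanishes almost
everywhere, including all fibers of measure zero. Indeed, by
Lemma~\ref{lem:noncrossing} an arc between two points of such a fiber is the
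disjoint union of a subset of the fiber and a set in $\cC$.

\emph{Step 3: Condition (M2).} Let $\psi$ be as in Step~2 and vanish outside
$\Theta_0$. Then $\Psi$ is constant on every fiber, so $u$ becomes matched
when extended by constants to the disks. By~\eqref{eqn:orth}
and~\eqref{eqn:outer}, $\int\psi\,\tilde p^*\,d\theta=0$. We may take
$\psi=h-\mathbb E(h\mid\cC)$ for any bounded real $h$ vanishing outside
$\Theta_0$. Since conditional expectation is self-adjoint, this shows that
$\tilde p^*=\mathbb E(\tilde p^*\mid\cC)$ on $\Theta_0$.

\emph{Step 4: Condition (M1).} Fix $j\in J$ and a real
$\phi\in C^\infty(\T)$, and take $\Psi=\phi\circ\tau_j$. Its derivative
$\psi=m_j^{-1}\phi'(\tau_j)\mathbf 1_{\Theta_j}$ is admissible in Step~2,
because $\Theta_j$ is an atom of $\cC$. The function $\Psi$ is constant on all
fibers other than $\Theta_j$. We extend $u$ to $\overline{\D}_j$ smoothly with
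boundary values $\phi$, and to the other disks by constants, so that it is
matched. Green's formula gives
\[
\int_{\D_j}\nabla p\cdot\nabla u
=-\int_\T\phi'(\tau)\,\tilde p_j(e^{i\tau})\,d\tau
=-\int_\T\psi\,\tilde p_j(e^{i\tau_j})\,d\theta .
\]
With~\eqref{eqn:orth} and~\eqref{eqn:outer} we find
\[
\int_{\Theta_j}\phi'(\tau_j)\big(\tilde p^*-\tilde p_j(e^{i\tau_j})\big)
\,d\theta=0\quad\text{for all }\phi .
\]
Since $\tau_j$ is an isomorphism of measure spaces, the difference in the
integrand is constant almost everywhere on $\Theta_j$. Adding this constant to
$\tilde p_j$ gives (M1).
\end{proof}

We fix the remaining additive constant so that
\[
P_\alpha:=e^{i\alpha}(p_\alpha+i\tilde p_\alpha)=z+\cO(1/z)
\quad\text{near infinity}.
\]

\begin{proposition}\label{prop:slit}
The function $P_\alpha$ takes almost every complex value exactly once on $X$.
Its restriction to $\cK$ is a lemniscatic map with $A(P_\alpha)=0$.
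\end{proposition}

\begin{proof}
Write $P=p_\alpha+i\tilde p_\alpha$. For real $\phi\in C_c^\infty(\C)$ let
$F(w):=\int_{-\infty}^0\phi(w+s)\,ds$. By Proposition~\ref{prop:conjugate}
the function $u=F\circ P$ is matched. Since $\nabla p_\alpha$ and
$\nabla\tilde p_\alpha$ are orthogonal,
$\nabla p_\alpha\cdot\nabla u=\phi(P)\abs{P'}^2$. For large $R$, the image of
$\abs z=R$ under $P$ is a positively oriented Jordan curve $\gamma$ around the
support of $\phi$. Hence~\eqref{eqn:green} and Green's theorem give
\[
\int_{X_R}\phi(P)\abs{P'}^2=\int_{\abs z=R}F(P)\,d\tilde p_\alpha
=\int_\gamma F(w)\,d(\operatorname{Im}w)=\int_\C\phi .
\]
Let $R\to\infty$. By the change of variables formula, almost every value has
exactly one preimage. As $P$ is an open map on $\cK$, it is injective there.
Now apply Proposition~\ref{prop:linear}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\Phi:=\frac12(P_0+P_{\pi/2})$ and $T:=\frac12(P_0-P_{\pi/2})$.
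By~\eqref{eqn:lin},
\begin{equation}\label{eqn:family}
P_\alpha=\Phi+e^{2i\alpha}T .
\end{equation}
Let $z,z'\in\cK\setminus\{\infty\}$ be distinct. Since every $P_\alpha$ is
injective, we have $\abs{\Phi(z)-\Phi(z')}\ne\abs{T(z)-T(z')}$. The left side
is the larger one for $z$ near infinity, and hence on the whole connected set
$\cK\setminus\{z',\infty\}$. Therefore $\Phi+\lambda T\in\Sigma(\cK)$ for
$\abs\lambda\le1$. These maps are lemniscatic by
Proposition~\ref{prop:linear}.

Now let $v$ be matched and analytic on $X$, with $v(z)=c(v)/z+\cO(z^{-2})$ at
infinity. Formula~\eqref{eqn:green} with $u=\re(e^{-i\alpha}v)$ gives
\[
\lim_{R\to\infty}\re\int_{X_R}v'\,\overline{P_\alpha'}
=\int_0^{2\pi}\re\big(c(v)e^{-i(\alpha+s)}\big)\cos(s-\alpha)\,ds
=\pi\re\big(e^{-2i\alpha}c(v)\big).
\]
We apply this to $iv$ as well and use~\eqref{eqn:family}, which yields
\begin{equation}\label{eqn:reproduce}
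\lim_{R\to\infty}\int_{X_R}v'\,\overline{\Phi'}=0
\quad\text{and}\quad\int_X v'\,\overline{T'}=\pi c(v).
\end{equation}

Let $f$ be any lemniscatic map, extended as in Proposition~\ref{prop:linear}.
The image of $\abs z=R$ encloses the area $\pi R^2+o(1)$, so that
$A(f)=\lim_{R\to\infty}(\pi R^2-\int_{X_R}\abs{f'}^2)$. The first identity
in~\eqref{eqn:reproduce} with $v=f-\Phi$ now gives
\begin{equation}\label{eqn:area}
A(f)=A(\Phi)-\int_X\abs{f'-\Phi'}^2 .
\end{equation}
Thus $\Phi$ is the unique maximizer of $A$, which proves part~1.

Taking $f=P_0$ in~\eqref{eqn:area} and $v=T$ in~\eqref{eqn:reproduce}, we find
$\pi r=\int_X\abs{T'}^2=\pi c(T)$. The formula for $A(\Phi+\lambda T)$ follows
from~\eqref{eqn:area}. The second identity in~\eqref{eqn:reproduce} with
$v=f-\Phi$, the Cauchy--Schwarz inequality and~\eqref{eqn:area}
give~\eqref{eqn:disk}. This proves part~2.

If $r=0$, then~\eqref{eqn:area} and $A(f)\ge0$ force $f=\Phi$. If $r>0$, the
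maps $\Phi+\lambda T$ are distinct. This proves part~3.\qed


\section{Faber--Walsh polynomials on regular sets}\label{sect:FW}

Besides the map, Walsh's construction needs nested polynomials
$u_k(w)=\prod_{j=1}^k(w-\alpha_j)$ for which $\abs{u_k}/\abs U^k$ stays between
two positive constants~\cite[Lemma~2]{Walsh1958}. He obtains them by rounding
the numbers $km_j$. This is not enough here, since there may be infinitely
many rounding errors and $\nu$ need not have atoms. We use instead a
balancing theorem of Beck~\cite{Beck1981,Beck2017}. For completeness we give
the pigeonhole proof of a crude version.

\begin{lemma}[Beck]\label{lem:beck}
There is an absolute constant $C$ with the following property. For all
$v_1,\dots,v_n\in[-1,1]^{\mathbb N}$ there are signs $\varepsilon_k=\pm1$ with
$\abs{\sum_{k\le m}\varepsilon_kv_k(i)}\le Ci^8$ for all $m\le n$ and $i\ge1$.
\end{lemma}

\begin{proof}
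Let $d_1=256$ and $d_{s+1}=d_s^2$. We feed $v_1,v_2,\dots$ one at a time into
the first of a sequence of buffers. Whenever buffer $s$ holds $d_s^2$ vectors,
we remove a nonempty subfamily and pass a signed sum of it to buffer $s+1$, as
follows. Each vector in buffer $s$ is a signed sum of at most
$d_1^2\cdots d_{s-1}^2\le d_s^2$ of the $v_k$. The $2^{d_s^2}$ subset sums of
the buffer thus have coordinates in $[-d_s^4,d_s^4]$. Since
$2^{d_s^2}>(2d_s^9)^{d_s}$, two of them differ by at most $d_s^{-5}$ in each
of the first $d_s$ coordinates. We pass on their difference.

At the end we give the sign $+1$ to every vector left in a buffer. This
determines the $\varepsilon_k$. The $m$th partial sum is a signed sum of the
vectors that were in the buffers after step $m$. In coordinate $i$, buffer $s$
contributes at most $d_s^2d_{s-1}^{-5}=d_{s-1}^{-1}$ if $s\ge2$ and
$d_{s-1}\ge i$, and at most $d_s^4$ otherwise. Since $d_s^4=d_{s-1}^8$,
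summation over $s$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:nodes}
Let $\nu$ be a probability measure with compact support $S\subset\C$, and let
$\abs U$ be as in (L1). There is a sequence $(\alpha_j)_{j=1}^\infty$ in $S$
such that for every closed set $M\subset\Ch\setminus S$ there are constants
$A_1,A_2>0$ with
\begin{equation}\label{eqn:double}
A_1\le\frac{\abs{u_k(w)}}{\abs{U(w)}^k}\le A_2
\quad\text{for all }w\in M\text{ and }k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $e_1,e_2,\dots$ be the real trigonometric system on an open square
containing $S$, ordered by increasing frequency, with $\abs{e_i}\le1$. Fix
$n$. For some $s$ there is a list of $2^s$ points of $S$ whose averages
reproduce $\int e_i\,d\nu$, $i\le n$, with error at most $1/n$. We write down
$n$ copies of this list as consecutive blocks, and give each point the weight
$2^{-s}$.

Group the points into consecutive pairs $(y,y')$, and apply
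Lemma~\ref{lem:beck} to the vectors $(\frac12(e_i(y)-e_i(y')))_{i\ge1}$. Keep
$y$ if the sign is $+1$ and $y'$ otherwise, and double the weights. The
weighted sum of $e_i$ over the first $k$ blocks changes by at most
$2^{1-s}Ci^8$. After $s$ such halvings the $j$th block is a single point
$\alpha_j$ of weight one, and
\begin{equation}\label{eqn:discrepancy}
\Big|\sum_{j=1}^ke_i(\alpha_j)-k\int e_i\,d\nu\Big|\le1+2Ci^8
\end{equation}
for $i,k\le n$. A diagonal argument as $n\to\infty$ yields one infinite
sequence in $S$ that satisfies~\eqref{eqn:discrepancy} for all $i$ and $k$.

Let $\chi$ be smooth and equal to $1$ on $S$, with compact support inside the
square and disjoint from $M$. The functions
$a\mapsto\chi(a)\log(\abs{w-a}/(1+\abs w))$, $w\in M\cap\C$, are uniformly
bounded in every $C^\ell$ norm. Their coefficients with respect to the $e_i$
are therefore $\cO(i^{-10})$, uniformly in $w$. By~\eqref{eqn:discrepancy},
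$\log\abs{u_k}-k\log\abs U$ is bounded on $M$, uniformly in $k$.
\end{proof}

Let $E$ be regular, let $\Phi$ be its canonical map, and let $u_k$ be given by
Lemma~\ref{lem:nodes} for the associated measure $\nu$. (Any other
lemniscatic map would serve as well.) Following the characterization
in~\cite[Corollary~3.1]{SeteLiesenFW}, we define the \emph{$k$th Faber--Walsh
polynomial} $b_k$ as the polynomial part of $u_k\circ\Phi$ at infinity. It is
monic of degree $k$. For $\sigma>1$ let $\Gamma_\sigma=\{g=\log\sigma\}$ and
$\interior(\Gamma_\sigma)=\{g<\log\sigma\}$. By regularity, $\Gamma_\sigma$ is
a finite union of piecewise analytic curves in $\cK$. Let $\cP_k(z_0)$ be the
set of polynomials of degree at most $k$ with value $1$ at $z_0$, and let
$\norm\cdot_M$ be the maximum norm on $M$.

\begin{theorem}\label{thm:FW}
Let $E$ be a regular compact set of positive capacity with connected
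complement.
\begin{enumerate}
\item For each $\sigma>1$ there are $C_1,C_2>0$ such that
$C_1(\sigma\mu)^k\le\abs{b_k}\le C_2(\sigma\mu)^k$ on $\Gamma_\sigma$ for all
sufficiently large $k$.
\item Let $F$ be analytic in $\interior(\Gamma_\rho)$, $\rho>1$. Then $F$ has
a unique expansion $F=\sum_{k\ge0}\gamma_kb_k$ that converges locally
uniformly there. Its coefficients are
\[
\gamma_k=\frac1{2\pi i}\int_{\Gamma_\lambda}
\frac{F(\zeta)\Phi'(\zeta)}{u_{k+1}(\Phi(\zeta))}\,d\zeta,
\quad1<\lambda<\rho,
\]
and $\limsup_{n\to\infty}\norm{F-\sum_{k\le n}\gamma_kb_k}_E^{1/n}\le1/\rho$.
\item Let $z_0\in\Gamma_{\sigma_0}$ and $1<\sigma<\sigma_0$. There is a
constant $C_3$ such that, for all sufficiently large $k$,
\[
\Big(\frac\sigma{\sigma_0}\Big)^k
\le\min_{p\in\cP_k(z_0)}\norm p_{\Gamma_\sigma}
\le\frac{\norm{b_k}_{\Gamma_\sigma}}{\abs{b_k(z_0)}}
\le C_3\Big(\frac\sigma{\sigma_0}\Big)^k .
\]
Moreover $(\norm{b_k}_E/\abs{b_k(z_0)})^{1/k}\to1/\sigma_0$, so the
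polynomials $b_k/b_k(z_0)$ are asymptotically optimal on $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
With~\eqref{eqn:double} available, we can argue as
in~\cite{SeteLiesenFW,Walsh1958}. On $\Gamma_\sigma$ we have
$\abs{U\circ\Phi}=\sigma\mu$. For $1<\lambda<\sigma$ and $z\in\Gamma_\sigma$,
Cauchy's formula gives
\[
b_k(z)-u_k(\Phi(z))
=\frac1{2\pi i}\int_{\Gamma_\lambda}\frac{u_k(\Phi(\zeta))}{\zeta-z}\,d\zeta
=\cO\big((\lambda\mu)^k\big).
\]
Together with~\eqref{eqn:double} this proves part~1.

For part~2 let $1<\sigma<\lambda<\rho$, $\zeta\in\Gamma_\lambda$ and
$\xi\in\Gamma_\sigma$. The Newton series
\[
\frac{\Phi'(\zeta)}{\Phi(\zeta)-\Phi(\xi)}
=\sum_{k=0}^\infty\frac{\Phi'(\zeta)\,u_k(\Phi(\xi))}{u_{k+1}(\Phi(\zeta))}
\]
converges uniformly by~\eqref{eqn:double}, since the remainder after $n$ terms
is the left side times $u_n(\Phi(\xi))/u_n(\Phi(\zeta))$. As a function of
$\xi$, the left side differs from $1/(\zeta-\xi)$ by a function that is
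analytic in $\cK$ and vanishes at infinity. Taking Cauchy integrals over
$\Gamma_\sigma$ therefore gives
\[
\frac1{\zeta-z}
=\sum_{k=0}^\infty\frac{\Phi'(\zeta)\,b_k(z)}{u_{k+1}(\Phi(\zeta))},
\quad z\in\interior(\Gamma_\sigma).
\]
We multiply by $F(\zeta)/2\pi i$ and integrate over $\Gamma_\lambda$ to obtain
the expansion. We have
$\abs{\gamma_k}\norm{b_k}_{\Gamma_\sigma}=\cO((\sigma/\lambda)^k)$, and the
rate follows as $\sigma\to1$ and $\lambda\to\rho$. Since $b_k-u_k\circ\Phi$ is
analytic in $\cK$ and vanishes at infinity,
\[
\frac1{2\pi i}\int_{\Gamma_\lambda}\frac{b_k\Phi'}{u_{n+1}\circ\Phi}\,d\zeta
=\frac1{2\pi i}\int_{\Phi(\Gamma_\lambda)}\frac{u_k(w)}{u_{n+1}(w)}\,dw
=\delta_{kn},
\]
which proves uniqueness.

The upper bounds in part~3 follow from part~1, where for $E$ we let
$\sigma\to1$. The lower bounds follow from the Bernstein--Walsh
inequality~\cite[Theorem~5.5.7]{Ransford1995}, by which every
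$p\in\cP_k(z_0)$ satisfies $\norm p_E\ge\sigma_0^{-k}$ and
$\norm p_{\Gamma_\sigma}\ge(\sigma/\sigma_0)^k$.
\end{proof}


\section{Real sets and a non-real example}\label{sect:examples}

We now show that both alternatives in Theorem~\ref{thm:main} occur for sets
with infinitely many components.

\subsection{Subsets of the real line}

\begin{theorem}\label{thm:real}
Let $E$ be as in Theorem~\ref{thm:main}, and suppose that each component of
$E$ is symmetric with respect to the real line. Then $E$ has exactly one
lemniscatic map. It commutes with complex conjugation, and its measure $\nu$
is supported in $\R$. This applies to every compact $E\subset\R$ of positive
capacity.
\end{theorem}

\begin{proof}
The map $z\mapsto\overline{\Phi(\overline z)}$ is lemniscatic with the same
value of $A$ as the canonical map $\Phi$, so the two maps coincide. Hence each
component of $L$ is symmetric, and $\nu$ is invariant under conjugation by
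Lemma~\ref{lem:structure}. For $\nu$-almost every $a$, both $a$ and
$\overline a$ belong to the set from (L2). They lie in the same component, so
$a=\overline a$. Now Corollary~\ref{cor:unique} applies.
\end{proof}

For finite unions of intervals the map can be computed as
in~\cite{SchSete2024,SeteLiesenFW}. The next result shows that these maps
converge to the map of a general real set.

\begin{corollary}
Let $E^{(1)}\supset E^{(2)}\supset\cdots$ be finite unions of non-degenerate
compact real intervals whose intersection $E$ has positive capacity. Then
their lemniscatic maps $\Phi_n$ converge to the lemniscatic map of $E$,
locally uniformly in $\cK$, and their measures $\nu_n$ converge weakly to its
measure.
\end{corollary}

\begin{proof}
The capacities, Green's functions and equilibrium measures of the $E^{(n)}$
converge to those of $E$. By normality, every subsequence has a further
subsequence along which $\Phi_n\to f\in\Sigma(\cK)$ and $\nu_n\to\nu$ weakly.
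Each compact subset of $f(\cK)$ eventually lies in the image of $\Phi_n$.
Hence $\nu$ is supported in $L\cap\R$, where $L=\Ch\setminus f(\cK)$, and (L1)
holds. By Theorem~\ref{thm:real} and Lemma~\ref{lem:structure} it suffices to
verify (L2).

By (L1), the measures $\nu$ and $\omega_L$ have the same mass inside every
Jordan curve in $f(\cK)$. Thus $\nu(f[C])=\omega_E(C)$ for each component $C$
of $E$. If this mass is positive, then $C$ is an interval. Let $C_n$ be the
component of $E^{(n)}$ containing it, and let $a^{(n)}$ be the corresponding
center. Weak convergence, applied to the interior of $C$ in $\R$, gives
\[
\liminf_{n}\nu_n(\{a^{(n)}\})=\liminf_n\omega_{E^{(n)}}(C_n)\ge\omega_E(C).
\]
A limit point $a$ of the $a^{(n)}$ lies inside $f(\gamma)$ for every Jordan
curve $\gamma\subset\cK$ around $C$. Hence $a\in f[C]$, and $a$ carries the
whole mass $\nu(f[C])$.

Finally, each component of $L$ is symmetric and has connected complement, so
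it meets $\R$ in a point or an interval. Only countably many of these
intervals are non-degenerate. We remove them from $L\cap\R$ and put back the
atoms just found. The resulting set carries $\nu$ and satisfies (L2).
\end{proof}

\subsection{A disk surrounded by segments}

Our example is built from the polynomial pre-images of an interval considered
in~\cite[Theorem~4.2]{SeteLiesenFW}.

\begin{theorem}
Let $R_n=1+2^{-n}$, $N_n=4^n$, and
\[
E=\overline\D\cup\bigcup_{n=1}^\infty S_n,\quad\text{where}\quad
S_n=\{z\in\C:(z/R_n)^{N_n}\in[1,2]\}.
\]
Then $E$ is a regular compact set with connected complement and countably
many components, and its lemniscatic map is not unique.
\end{theorem}

\begin{proof}
The set $S_n$ consists of $N_n$ radial segments, and the $S_n$ lie in disjoint
annuli that shrink to the unit circle. Thus $\cK$ is connected, and the
components of $E$ are the disk and the segments. None is a point, so $E$ is
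regular.

We first show that $\omega_E(\overline\D)=0$. If $g_0$ is the Green's function
of $\Ch\setminus[1,2]$, then $S_n\subset E$ implies
$g(z)\le N_n^{-1}g_0((z/R_n)^{N_n})$. Hence $g=\cO(4^{-n})$ on $\abs z=R_n$.
Since $g=0$ on the unit circle, Jensen's formula gives
\[
\omega_E(\overline\D)\log R_n
\le\frac1{2\pi}\int_0^{2\pi}g(R_ne^{is})\,ds=\cO(4^{-n}),
\]
and the claim follows as $n\to\infty$. In particular, $\Theta_0$ is a
countable union of null fibers.

The component $L_0:=\Phi[\overline\D]$ is not a point. Indeed, all but
countably many of the segments $\{te^{is}:1<t<2\}$ lie in $\cK$, and they form
a family of positive conformal modulus. Their images tend to $L_0$, whereas a
family of curves tending to a single point has modulus zero.

Let $h\in\Sigma(\Ch\setminus L_0)$ be the Riemann map onto the exterior of a
disk. The extension of $\Phi$ to $X$ omits $L_0$, so $h\circ\Phi$ is conformal
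and injective on $X$. It satisfies (M1), because $h$ is continuous on each
$L_j$, and (M2) holds trivially. By Proposition~\ref{prop:linear},
$h\circ\Phi$ is a lemniscatic map. Its extension omits a disk, so
$\pi r\ge A(h\circ\Phi)>0$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
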